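# Edge Service Placement for Drifting Crowds: Near-Minimax Regret by Spectral Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application service provider that rents $b$ of $N$ edge sites in each of $T$ time slots earns the total demand of the crowds at those sites. Standard bandit analyses add up the estimation errors of the $M$ users in a crowd. We determine how far these errors can be made to cancel when the user population is unknown and keeps changing. Mean demand is $\alpha$-Hölder, $0<\alpha\le1$, in a $D$-dimensional context. The users at a site are drawn independently from densities bounded by $\kappa$, which an adversary chooses anew in every slot after seeing the past. Let $K=(MT)^{D/(2\alpha+D)}$. For fixed $N>b\ge1$, $4^{D+1}\le\kappa\le K$ and $\kappa M\le T$, we prove that the minimax regret is

$$\sqrt{TK}+\sqrt{MT}\,(\kappa K)^{1/4}+(MT)^{1-\alpha/D}$$

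up to a factor $O(\log^4T)$. This is polynomially smaller than the usual nonparametric rate $\sqrt{MTK}$ whenever $M$ and $K/\kappa$ grow polynomially in $T$. The upper bound is attained by SCOPE, a polynomial-time algorithm that finds the directions in which the crowds keep drifting and corrects its demand estimates along those directions only. Without the running-time guarantee, the upper bound extends to overlapping cells of bounded degree.

## I. Introduction

Shared edge platforms let an Application Service Provider (ASP) run its application at small-cell base stations (SBSs), close to its users. The ASP can afford only some of the SBSs, and it observes demand only where it rents. Chen, Xu, Ren and Zhou [1] formulated this as a contextual combinatorial bandit problem. For a fixed network, their algorithm SEEN has regret $\tilde O(MT^{(2\alpha+D)/(3\alpha+D)})$. They left lower bounds and dynamic context partitions for future work.

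The distinctive feature of this problem is that an arm is a crowd. Demand is learned user by user, but a decision depends only on sums over many users. From $MT$ observations, the mean demand of one user can be estimated to accuracy $K^{-\alpha/D}$, where $K=(MT)^{D/(2\alpha+D)}$. If the errors within a crowd add up, the regret is $MTK^{-\alpha/D}=\sqrt{MTK}$. If they cancel like independent variables, it is $\sqrt{TK}$. Which is right for the changing populations that motivate dynamic placement?

Three obstacles stand in the way of cancellation. First, a population can move toward the contexts where the current estimate is too high, and a bounded density does not prevent this. Second, the ASP never sees the population. It sees $M$ draws from it, and the next slot may bring a different one. Third, the ASP chooses where to rent after looking at the crowds, so the crowds it learns from are a biased sample.

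We answer the question for populations that are chosen adaptively, subject to independence of the users at a site and a density bound $\kappa$. Assume $0<\alpha\le1$, $\kappa\le K$ and $\kappa M\le T$, and put

$$\Psi=\sqrt{TK}+\sqrt{MT}\,(\kappa K)^{1/4}+(MT)^{1-\alpha/D}.$$

We propose SCOPE (Spectrally COrrected PlacEment) and prove that its regret is $O(N\Psi\log^4T)$. If also $\kappa\ge4^{D+1}$, we prove that every algorithm has regret $\Omega(\min\{b,N-b\}\Psi)$ in some environment. For a fixed network this determines the joint dependence on crowd size, horizon and density bound, up to logarithms. The first term is the rate under complete cancellation. The second is the price of a population that tracks the residual error of the learner, and it reaches $\sqrt{MTK}$ at $\kappa=K$. The third is the price of users who keep arriving in unvisited contexts.

Section II discusses earlier work and Section III gives the model. Section IV presents SCOPE and both regret bounds. Section V treats overlapping coverage, and Section VI concludes. All proofs are in the appendices.

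## II. Related Work

The model comes from [1], which builds on context-aware caching [2]. Later work covers volatile arms with submodular rewards [3], adaptive partitions [4], Gaussian processes [5] and general function classes [6]. The analyses in [1]–[6] control the error of a selected set through the individual errors of its members. Given per-user accuracy $K^{-\alpha/D}$, this step yields $\sqrt{MTK}$. For a single user that rate is classical [7], [8], and covariate shift has been studied in [9].

Our density bound is the smoothed adversary of online learning [10]–[13]. Those works predict one response per round. With a known base measure, the regret for a VC class depends only logarithmically on the density bound [11]. Here a sum over many users must be predicted, and the dependence becomes polynomial. Multi-accurate predictors [14] are approximately unbiased on a prescribed family of target populations. We have no such family and must discover the relevant one online.

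SCOPE uses several known tools. Its multiscale features follow the chaining approach of [15]. Its rule for growing a subspace is that of online principal component analysis (PCA) [16], [17], which we analyze by the dyadic argument for triangular truncation [18]. Its regression step is the least-mean-squares update [19]. Its rental rule is the log-barrier method of [20], [21], in the semi-bandit form of Qin and Zhang [6]. The first of our three lower-bound instances is the usual hypercube construction [7]. To our knowledge, the new contributions are the rate $\Psi$ under adaptive drift, the crowd-level forecaster, its spectral analysis under selection (Lemmas 4 and 5), and the other two instances.

## III. System Model

### A. Edge System and ASP Utility

There are $N$ SBSs and $T\ge2$ slots. In each slot the ASP rents at most $b$ SBSs, where $1\le b<N$. Service areas are disjoint until Section V.

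In slot $t$, SBS $n$ covers a set $\mathcal M_n^t$ of at most $M$ users, called its *crowd*. User $m$ has a context $x^t_{n,m}\in[0,1]^{D_n}$, a demand $d_m^t\in[0,1]$ and a known weight $u^t_{n,m}\in[0,1]$, the normalized delay saved by edge service. The mean demand is an unknown function $\mu_n$ of the context. Renting SBS $n$ has expected utility

$$U_n^t=\sum_{m\in\mathcal M_n^t}u^t_{n,m}\,\mu_n(x^t_{n,m}).$$

**Assumption 1** (Hölder Condition). There are $L>0$ and $\alpha_n\in(0,1]$ such that $|\mu_n(x)-\mu_n(x')|\le L\|x-x'\|^{\alpha_n}$ for all $n,x,x'$.

### B. Drifting Crowds

Each slot has three steps.

1. The environment chooses the user sets, the weights and the distribution of the contexts. It may use the functions $\mu_n$, private randomness and the entire past, including demands that the ASP did not observe.
2. The contexts are drawn. The ASP sees users, weights and contexts at all SBSs and rents a set $\mathcal S^t$.
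3. The demands are drawn. Given everything so far, they are independent with means $\mu_n(x^t_{n,m})$. The ASP observes the demands of the users it serves.

Let $\mathcal F_t$ contain everything up to and including step 1 of slot $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2** (Bounded Density). Given $\mathcal F_t$, the contexts at any one SBS are independent, and each has a Lebesgue density at most $\kappa$.

The densities are unknown. They may differ between users, vanish on large sets and change completely between slots. Different SBSs may be dependent.

### C. Oracle Benchmark and Regret

The oracle knows every $\mu_n$ and sees the same contexts as the ASP. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|\mathcal S|\le b}\sum_{n\in\mathcal S}U_n^t-\sum_{n\in\mathcal S^t}U_n^t\Big).$$

The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum over environments satisfying Assumptions 1 and 2. Define

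$$K_n=(MT)^{\frac{D_n}{2\alpha_n+D_n}},\qquad \Psi_n=\sqrt{TK_n}+\sqrt{MT}\,(\kappa K_n)^{1/4}+(MT)^{1-\alpha_n/D_n}.$$

All our results concern the range

$$1\le\kappa\le\min_nK_n,\qquad \kappa M\le T. \tag{1}$$

## IV. Spectrally Corrected Edge Service Placement

### A. Algorithm Structure

Each SBS runs its own forecaster, so we drop the index $n$ while describing it. Put

$$a=\alpha/D,\quad \ell=\ln(2^{D+1}T^4),\quad \Lambda_0=K+M\sqrt{\kappa K}+M(MT)^{1-2a},\quad \Lambda=C_0\ell^4\Lambda_0,$$

where $C_0\ge1$ depends only on $D$ and is fixed in Lemma 5.

*Dynamic partition.* Level $j$ divides the context space into $k_j=2^{jD}$ dyadic cubes. We use the levels from

$$j_0=\min\{j\ge0:k_j^{2a+1}\ge\kappa M\}\quad\text{to}\quad J=\min\{j:k_j\ge MT\}.$$

By (1), $j_0\le J\le\ell$. Let $\tau_j=\lceil k_j^{2a}\rceil$ and $\beta_j=2\kappa M/k_j+\ell$.

A crowd is *regular* if, for $j_0\le j\le J$, no level-$j$ cube contains more than $\beta_j$ of its users. A *learning slot* is one in which the SBS is rented and its crowd is regular. Let $I_t$ be the indicator that $t$ is a learning slot.

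The counter $V_t(B)$ is the number of users seen in cube $B$ in learning slots before $t$. A level-$j$ cube is *closed* if $V_t(B)\ge\tau_j$ and *open* otherwise. When $B$ closes, we freeze $\hat d(B)$, the average of its first $\tau_j$ recorded demands. The parent of a closed cube of level $j>j_0$ is closed.

A user is *new* if its level-$j_0$ cube is open, and *known* otherwise. For a known user with context $x$, the pilot estimate $g_t(x)$ is $\hat d(B)$ for the smallest closed cube $B\ni x$.

*Crowd vector.* Consider a known user and a level $j_0<j\le J$ at which its cube $B$ is open. Assign the user to the level-$j$ coordinate

$$\Big(B,\ \Big\lfloor\frac{k_jV_t(B)}{MT}\Big\rfloor,\ \mathbf 1\{\text{the parent of }B\text{ is closed}\}\Big). \tag{2}$$

The middle entry gives a heavily visited cube fresh coordinates from time to time. Let $y_t^j$ be the vector whose entry at each level-$j$ coordinate is the total weight of the users assigned to it. The crowd vector is the concatenation

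$$v_t=\big(k_j^{1/2-a}\,y_t^j\big)_{j_0<j\le J}.$$

*Index.* The SBS keeps a vector $w$, a matrix $A$ and an orthogonal projection $\Pi$, all initially zero. For a regular crowd it reports

$$W_t=\sum_{m\text{ new}}u_m+\sum_{m\text{ known}}u_mg_t(x_m)+\langle w,v_t\rangle. \tag{3}$$

For an irregular crowd it reports $W_t=\sum_mu_m$. In a learning slot it then observes the residual

$$Y_t=\sum_{m\text{ known}}u_m\big(d_m-g_t(x_m)\big).$$

*Rental rule.* Let $\mathcal P$ be the convex hull of the indicator vectors of the feasible sets, and let $\gamma_n=\ell_n^{-2}\sqrt{T/\Lambda_n}$. The ASP computes

$$q^t=\arg\max_{q\in\mathcal P}\ \sum_n\big(q_nW_n^t+\gamma_n^{-1}\ln q_n\big). \tag{4}$$

**Algorithm 1: SCOPE.** In each slot $t$:

1. Every SBS observes its crowd and reports its index.
2. The ASP rents a random feasible set that contains each $n$ with probability $q_n^t$.
3. Every SBS for which $t$ is a learning slot does the following.
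   - Set $A\leftarrow A+v_tv_t^\top$.
   - While $\|(\mathrm{Id}-\Pi)A(\mathrm{Id}-\Pi)\|_{\rm op}>\Lambda$, add a top eigenvector of this matrix to the range of $\Pi$.
   - Set $w\leftarrow w+\Lambda^{-1}\big(Y_t-\langle w,v_t\rangle\big)\Pi v_t$.
   - Update the counters and freeze $\hat d(B)$ for the cubes that close.

### B. Analysis of the Regret

**Theorem 1** (Upper Bound for $R(T)$). Under Assumptions 1 and 2 and condition (1), SCOPE satisfies

$$R(T)\le C\log^4T\sum_{n=1}^N\Psi_n,$$

where $C$ depends only on $L$ and $\max_nD_n$.

*Proof.* See Appendix A.

Informally, and ignoring logarithms, the pilot's error on a crowd is nearly a linear function of $v_t$ with bounded norm. Sampling noise contributes eigenvalues of size at most $K+M+M(MT)^{1-2a}$ to $A$. The populations contribute a matrix of trace at most $\kappa MK$. So about $\kappa MK/\Lambda$ directions can cross the threshold, and each costs squared error $M$ to learn. All other directions together cost $\Lambda$. Balancing the two costs gives the term $M\sqrt{\kappa K}$.

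**Theorem 2** (Lower Bound for $R(T)$). Suppose that (1) holds and that $\kappa\ge4^{D_n+1}$ for all $n$. Let $\mathcal I$ be any set of at most $\min\{b,N-b\}$ SBSs. For every algorithm there is an environment satisfying Assumptions 1 and 2 in which

$$R(T)\ge c\sum_{n\in\mathcal I}\Psi_n.$$

Here $c>0$ depends only on $L$, $\max_nD_n$ and $\min_n\alpha_n$. The bound holds even if the ASP observes the demands at all SBSs after every slot.

*Proof.* See Appendix B.

Under the hypotheses of Theorem 2, it follows that $R^*(T)=\tilde\Theta(\max_n\Psi_n)$ for fixed $N$. If all SBSs share $\alpha$ and $D$, then

$$c\min\{b,N-b\}\,\Psi\ \le\ R^*(T)\ \le\ CN\Psi\log^4T.$$

This is also tight in $N$ when $b/N$ is bounded away from $0$ and $1$.

The second term of $\Psi$ exceeds the first exactly when $\kappa M^2>K$. Divided by $MT$, it equals $\kappa^{1/4}(MT)^{-(4\alpha+D)/(8\alpha+4D)}$. For constant $\kappa$, it dominates the third term when $D<2\sqrt2\,\alpha$, and the third term dominates it when $D>2\sqrt2\,\alpha$.

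As an example, take a fixed network with $\alpha=1$, $D=2$, $\kappa=64$ and $M\asymp\sqrt T$. The bound for SEEN is $\tilde O(T^{13/10})$, and adding up optimal per-user errors gives $T^{9/8}$. The minimax regret is $\tilde\Theta(T^{15/16})$.

### C. Complexity and Scalability

An SBS stores only visited cubes and at most $MT\ell$ coordinates. Its eigenvector computations take place in the span of its crowd vectors, which has dimension at most $T$. It sends one number per slot, so the user contexts can stay at the SBS.

The solution of (4) is $q_n=\min\{1,1/(\gamma_n(\lambda-W_n)_+)\}$ for a scalar multiplier $\lambda\ge0$. A set with these marginals can be drawn by dependent rounding [22]. SCOPE therefore runs in time polynomial in $N$, $M$ and $T$, given real arithmetic with eigenvector computation and scalar root finding. It needs to know $M,T,\kappa,\alpha_n,D_n$, but not $L$ or any density.

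## V. Edge Service Placement with Overlapping Coverage

Join two SBSs by an edge if their service areas overlap, and let $\Delta_n$ be the degree of $n$. We follow the conventions of [1]. A user has a context at each covering SBS, and $\mu_n(x^t_{n,m})$ is its mean demand for each such $n$. It is served by the rented covering SBS with the best channel, with ties broken by a fixed rule. The environment chooses the channel gains in step 1, and the ASP sees them. The utility of a rented set is the weighted mean demand of the users it serves, and regret is measured against the best set.

For each SBS $n$ and each set $z$ of fewer than $b$ neighbors of $n$, create a *virtual SBS* $(n,z)$. It is *active* when $n$ is rented and the rented neighbors of $n$ are exactly $z$. Its crowd consists of the users that $n$ would serve in that case.

SCOPE-O runs one forecaster for each virtual SBS. It solves (4) over the convex hull of the feasible activity vectors and draws a placement with the resulting marginals.

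**Theorem 3** (Regret Bound for SCOPE-O). Under Assumptions 1 and 2 and condition (1), SCOPE-O satisfies

$$R(T)\le C\log^4T\sum_n2^{\Delta_n}\Psi_n.$$

If every SBS has some area that no other SBS covers, Theorem 2 also remains valid under its hypotheses.

*Proof.* See Appendix C.

We do not claim that (4) can be solved in polynomial time for overlapping cells.

## VI. Conclusion

We determined the minimax regret of edge service placement for adaptively drifting crowds of independent users, up to logarithms, for a fixed network with $4^{D+1}\le\kappa\le K$ and $\kappa M\le T$. Much of the estimation error in a crowd can be made to cancel even when the population reacts to the past. The error that remains grows with the fourth root of the density bound.

Our results leave open the sharp dependence on $N$ when $b\ll N$, horizons shorter than $\kappa M$, and adaptation to unknown $\alpha$ and $\kappa$. Two of our lower-bound instances react to the history, so drift that is fixed in advance may be easier.

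## Appendix A: Proof of Theorem 1

Constants $C$ depend only on $L$ and $D$. Write $w_t$ for the value of $w$ at the start of slot $t$, and $A_t,\Pi_t$ for the values of $A,\Pi$ at its end. For a regular crowd, put

$$\bar Y_t=\sum_{m\text{ known}}u_m\big(\mu(x_m)-g_t(x_m)\big),\qquad e_t=\bar Y_t-\langle w_t,v_t\rangle.$$

For an irregular crowd, put $e_t=0$. In both cases

$$W_t=U_t-e_t+o_t,$$

where the optimism $o_t$ is nonnegative. It is at most the number of new users for a regular crowd, and at most $M$ otherwise. We first divide the regret into exploration, optimism and forecast error.

**Lemma 1** (Regret Decomposition).

$$R(T)\le\sum_n\Big(\frac{2T}{\gamma_n}+\mathbb E\sum_t\mathbf 1\{n\in\mathcal S^t\}\,o_{n,t}+\frac{\gamma_n}2\,\mathbb E\sum_tI_{n,t}\,e_{n,t}^2\Big).$$

*Proof.* Fix a slot and let $s$ be the indicator vector of the oracle's set. First-order optimality in (4) gives $\langle s-q,W\rangle\le\sum_n\gamma_n^{-1}(1-s_n/q_n)$. Hence

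$$\langle s-q,U\rangle\le\sum_n\Big[\frac1{\gamma_n}+s_n\Big(|e_n|-\frac1{\gamma_nq_n}\Big)+q_n|e_n|+q_no_n\Big].$$

Apply $|e|-1/(\gamma q)\le\gamma qe^2/4$ and $q|e|\le q/\gamma+\gamma qe^2/4$. Each bracket is then at most $2/\gamma_n+q_no_n+\gamma_nq_ne_n^2/2$. Both $e_n$ and $o_n$ are determined before the rental is drawn, so summing over slots and taking expectations proves the claim. ∎

From now on we fix one SBS. The definition of $j_0$ and the inequality $(\kappa M)^2\le\kappa MT$ give

$$\kappa M\le k_{j_0}^{2a+1}\le C\kappa M,\qquad k_{j_0}\le C\sqrt{\kappa K}. \tag{5}$$

For $j_0\le j\le J$ we have

$$\min\{k_j,\ MTk_j^{-2a}\}\le K,\qquad k_j(\tau_j+\beta_j)\le C\ell k_j^{2a+1},\qquad k_j^{1-2a}M\beta_j\le C\ell\Lambda_0. \tag{6}$$

The first inequality holds because $K^{2a+1}=MT$, and the second follows from (5). For the third, use $\kappa M^2k_j^{-2a}\le Mk_{j_0}\le CM\sqrt{\kappa K}$ and $k_j^{1-2a}\le\max\{1,\,2^D(MT)^{1-2a}\}$.

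Three counting facts hold over all learning slots together.

- **(C1)** A level-$j$ cube receives at most $\tau_j+\beta_j$ users in slots in which it is open.
- **(C2)** A level-$j$ coordinate is assigned at most $\min\{\tau_j,MT/k_j\}+\beta_j$ users.
- **(C3)** At most $4k_j$ level-$j$ coordinates are used, out of at most $2k_j^2$ possible ones.

For (C1) and (C2), the count before the last relevant slot is below the corresponding threshold, and the last slot adds at most $\beta_j$. For (C3), the middle entry of (2) takes at most $1+k_jV_{T+1}(B)/(MT)$ values for cube $B$. These numbers sum to at most $2k_j$.

Finally, let $X$ be the number of users of slot $t$ in an $\mathcal F_t$-measurable union of $p$ level-$j$ cubes. Assumption 2 gives

$$\mathbb E_t\,e^X\le\exp\big((e-1)\kappa Mp/k_j\big). \tag{7}$$

**Lemma 2** (Bound for the Optimism). $\mathbb E\sum_t\mathbf 1\{\text{rented in slot }t\}\,o_t\le C\ell\Psi$.

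*Proof.* By (7) and Markov's inequality, a crowd is irregular with probability at most $2k_Je^{-\ell}\le T^{-2}$. Irregular crowds therefore contribute at most $M/T\le1$.

By (C1), (5) and (6), the learning slots contain at most $C\ell\kappa M$ new users. Since $\kappa\le K$, we have $(\kappa M)^2\le\kappa MT\le MT\sqrt{\kappa K}\le\Psi^2$. ∎

To bound the forecast error, we first show that the pilot's error is nearly linear in the crowd vector.

**Lemma 3** (Linear Representation). There are a random variable $Z$ and a random vector $\theta$ with $\mathbb EZ^2\le C\ell$ and $\|\theta\|^2\le16\ell Z^2$ such that, in every learning slot,

$$|\bar Y_t-\langle\theta,v_t\rangle|\le ZM(MT)^{-a}.$$

The entry of $\theta$ at a coordinate used in slot $t$ is determined before the demands of that slot are drawn.

*Proof.* For a level-$j$ cube $B$, let $S_B$ be the sum of $d_m-\mu(x_m)$ over its first $\tau_j$ recorded users, or over all of them if there are fewer. The Azuma–Hoeffding inequality gives $\Pr(|S_B|>s\sqrt{\tau_j})\le2e^{-2s^2}$. There are at most $2k_J$ cubes, so

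$$Z=L\sqrt D+\max_B|S_B|/\sqrt{\tau_j}$$

satisfies $\mathbb EZ^2\le C\ell$. On a level-$j$ cube $B$, the oscillation of $\mu$ is at most $Zk_j^{-a}$. If $B$ is closed, then also $|\hat d(B)-\mu(x)|\le Zk_j^{-a}$ for all $x\in B$.

Let $x_B$ be the center of $B$ and let $B'$ be its parent. At a level-$j$ coordinate (2) used in some learning slot, define the entry of $\theta$ to be

$$k_j^{a-1/2}\big(\mu(x_B)-\hat d(B')\big)\quad\text{or}\quad k_j^{a-1/2}\big(\mu(x_B)-\mu(x_{B'})\big),$$

according as the last entry of (2) is $1$ or $0$. Set all other entries to zero. This gives the stated measurability. Each squared entry is at most $4Z^2/k_j$, so (C3) gives the norm bound.

Consider a known user whose level-$J$ cube $B$ is open. Its contributions to $\langle\theta,v_t\rangle$ telescope to $u_m(\mu(x_B)-g_t(x_m))$. If that cube is closed, the user contributes zero. In both cases the contribution is within $Zk_J^{-a}\le Z(MT)^{-a}$ of $u_m(\mu(x_m)-g_t(x_m))$. Sum over the users. ∎

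Conditioning on a rental destroys the independence of the users. The next lemma shows that this costs only a logarithm. Let $h_t^j$ be the vector $y_t^j$ computed with all weights equal to $1$.

**Lemma 4** (Second Moment of a Rented Crowd). Fix $j$ and $t$, and write $y=y_t^j$ and $h=h_t^j$. There is an $\mathcal F_t$-measurable matrix $\Gamma_t^j\succeq0$ such that

$$\mathbb E_t[I_t\,yy^\top]\preceq\Gamma_t^j+10\ell\,\mathrm{diag}\big(\mathbb E_t[I_th]\big)+2T^{-2}\mathrm{Id},\qquad \mathrm{tr}\,\Gamma_t^j\le\frac{8\kappa M}{k_j}\,\mathbb E_t\big[I_t\|h\|_1\big].$$

*Proof.* Let $p=\mathbb E_tI_t$. If $p\le T^{-4}$, take $\Gamma_t^j=0$ and use $\|y\|\le M\le T$.

Otherwise, let $P$ be the product law of this SBS's contexts given $\mathcal F_t$. Let $Q$ be their law given also $I_t=1$. Then $dQ/dP\le T^4$. Put $\bar y=\mathbb E_Qy$ and $\bar h=\mathbb E_Qh$.

*Covariance.* Fix a unit vector $\phi$ and write $\langle\phi,y\rangle=\sum_mX_m$, where $X_m$ is the contribution of user $m$. Take two copies of the crowd and let $\Delta_m=X_m-X_m'$. Under $P\otimes P$, the $\Delta_m$ are independent and symmetric. Conditioning on their absolute values, Hoeffding's inequality shows that the event

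$$\Big(\sum_m\Delta_m\Big)^2>6\ell\sum_m\Delta_m^2$$

has probability at most $2e^{-3\ell}$. Its probability under $Q\otimes Q$ is therefore at most $2T^8e^{-3\ell}\le T^{-4}$. Since $|\sum_m\Delta_m|\le2M$,

$$\mathrm{Var}_Q\langle\phi,y\rangle=\tfrac12\mathbb E_{Q\otimes Q}\Big(\sum_m\Delta_m\Big)^2\le6\ell\sum_m\mathbb E_QX_m^2+2T^{-2}\le6\ell\sum_i\bar h_i\phi_i^2+2T^{-2}.$$

*Mean.* Let $H=\{i:\bar h_i>4\kappa M/k_j\}$. The users assigned to $H$ lie in at most $|H|$ cubes. By Jensen's inequality and (7),

$$\sum_{i\in H}\bar h_i\le\ln\mathbb E_Q\exp\Big(\sum_{i\in H}h_i\Big)\le4\ln T+\frac{(e-1)\kappa M|H|}{k_j}\le\ell+\frac12\sum_{i\in H}\bar h_i.$$

Thus $\sum_{i\in H}\bar h_i\le2\ell$. Write $\bar y=\nu+\nu'$, where $\nu'$ is the restriction of $\bar y$ to $H$. Since $0\le\bar y\le\bar h$ entrywise, we have $\|\nu\|^2\le(4\kappa M/k_j)\|\bar h\|_1$. The Cauchy–Schwarz inequality gives $\nu'\nu'^\top\preceq2\ell\,\mathrm{diag}(\bar h)$.

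Using $\bar y\bar y^\top\preceq2\nu\nu^\top+2\nu'\nu'^\top$, we obtain

$$\mathbb E_Q\,yy^\top\preceq2\nu\nu^\top+10\ell\,\mathrm{diag}(\bar h)+2T^{-2}\mathrm{Id}.$$

Multiply by $p$ and take $\Gamma_t^j=2p\,\nu\nu^\top$. ∎

**Lemma 5** (Spectrum of the Crowd Matrix). If $C_0$ is large enough, then $\|v_t\|^2\le\Lambda/2$ in every learning slot. Moreover, there is a random matrix $\Gamma\succeq0$ with $\mathbb E\,\mathrm{tr}\,\Gamma\le C\ell^3\kappa MK$ such that, with probability at least $1-T^{-2}$,

$$A_T\preceq\Gamma+\tfrac12\Lambda\,\mathrm{Id}.$$

*Proof.* In a learning slot, $\|y_t^j\|^2\le M\beta_j$. Hence (6) gives $\|v_t\|^2\le C\ell^2\Lambda_0$.

We use two Chernoff bounds for $\mathcal F_{t+1}$-measurable random variables. If $0\preceq X_t\preceq R\,\mathrm{Id}$ are $d\times d$ matrices, then

$$\sum_tX_t\preceq2\sum_t\mathbb E_tX_t+Rs\,\mathrm{Id}\quad\text{with probability at least }1-de^{-s}. \tag{8}$$

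This follows from the trace-exponential supermartingale of [23] and the inequality $\log\mathbb E_te^{X_t/R}\preceq2\,\mathbb E_tX_t/R$. If $0\le X_t\le R$ are scalars, then

$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2Rs\quad\text{with probability at least }1-e^{-s}, \tag{9}$$

because $\mathbb E_te^{-X_t/R}\le e^{-\mathbb E_tX_t/(2R)}$.

Take $s=3\ell$. At each level, apply (8) to $I_ty_t^jy_t^{j\top}$ with $R=M\beta_j$, and apply (9) to every entry of $I_th_t^j$ with $R=\beta_j$. There are at most $\ell$ levels, each of dimension at most $2k_J^2\le2\cdot4^DT^4$. The total failure probability is thus at most $T^{-2}$.

Outside the failure event, Lemma 4 and (C2) give

$$\sum_tI_ty_t^jy_t^{j\top}\preceq2\sum_t\Gamma_t^j+C\big(\ell\min\{\tau_j,MT/k_j\}+\ell^2M\beta_j\big)\mathrm{Id}.$$

After multiplication by $k_j^{1-2a}$, the coefficient of $\mathrm{Id}$ is at most $C\ell^3\Lambda_0$ by (6). Lemma 4, (C1) and (6) also give

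$$\mathbb E\,\mathrm{tr}\Big(k_j^{1-2a}\sum_t\Gamma_t^j\Big)\le8\kappa Mk_j^{-2a}\min\{MT,\ C\ell k_j^{2a+1}\}\le C\ell\kappa MK.$$

For a vector $v$ with at most $\ell$ blocks $v^j$, the Cauchy–Schwarz inequality gives $vv^\top\preceq\ell\bigoplus_jv^jv^{j\top}$. Consequently $A_T\preceq\Gamma+C\ell^4\Lambda_0\,\mathrm{Id}$, where

$$\Gamma=2\ell\bigoplus_jk_j^{1-2a}\sum_t\Gamma_t^j.$$

The constants in this proof depend only on $D$, so a suitable $C_0=C_0(D)$ exists. ∎

**Lemma 6** (Kept and Discarded Directions). Let $z_t=\Pi_tv_t$. Then $\mathbb E\sum_tI_t\|z_t\|^2\le C\Lambda^2/M$. Moreover, on every sample path and for every vector $\theta$,

$$\sum_tI_t\langle\theta,v_t-z_t\rangle^2\le C\ell^2\Lambda\|\theta\|^2.$$

*Proof.* The unit eigenvectors $\phi_1,\phi_2,\dots$ added by the algorithm are orthonormal, and each satisfies $\phi_i^\top A_T\phi_i>\Lambda$. On the event of Lemma 5, this implies $\phi_i^\top A_T\phi_i\le2\phi_i^\top\Gamma\phi_i$. Therefore

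$$\sum_tI_t\|z_t\|^2\le\sum_i\phi_i^\top A_T\phi_i\le2\,\mathrm{tr}\,\Gamma.$$

Off that event the sum is at most $T\Lambda$. The first claim follows from $\kappa MK\le\Lambda_0^2/M$ and $\Lambda\ge M$.

For the second claim, pad the horizon with non-learning slots to length $2^p$, where $p=\lceil\log_2T\rceil$. For every $t$,

$$\mathrm{Id}-\Pi_t=(\mathrm{Id}-\Pi_{2^p})+\sum(\Pi_{t_2}-\Pi_{t_1}).$$

The sum runs over the dyadic intervals $(t_0,t_2]$, with midpoint $t_1$, whose left half contains $t$.

The projection $E=\Pi_{t_2}-\Pi_{t_1}$ is orthogonal to $\Pi_{t_1}$. The stopping condition of the while loop thus gives

$$\sum_{t\le t_1}I_t\langle E\theta,v_t\rangle^2\le\Lambda\|E\theta\|^2.$$

Intervals of equal length have disjoint left halves and mutually orthogonal projections $E$. So each of the $p$ lengths contributes a vector of norm at most $\sqrt\Lambda\|\theta\|$ to $(I_t\langle\theta,v_t-z_t\rangle)_t$. The same holds for $\mathrm{Id}-\Pi_{2^p}$. The triangle inequality bounds the total norm by $(p+1)\sqrt\Lambda\|\theta\|$. ∎

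**Lemma 7** (Bound for the Forecast Error). $\mathbb E\sum_tI_te_t^2\le C\ell^4\Lambda$.

*Proof.* All sums are over learning slots. Take $\theta$ and $Z$ from Lemma 3, and put

$$\zeta_t=Y_t-\bar Y_t,\qquad \xi_t=\bar Y_t-\langle\theta,z_t\rangle.$$

Since $w_t$ lies in the range of $\Pi_t$, we have $\langle\theta-w_t,z_t\rangle=e_t-\xi_t$. The update is $w_{t+1}=w_t+\Lambda^{-1}(e_t+\zeta_t)z_t$. Expanding $\|w_{t+1}-\theta\|^2$ and summing gives

$$2\sum(e_t+\zeta_t)(e_t-\xi_t)\le\Lambda\|\theta\|^2+\Lambda^{-1}\sum(e_t+\zeta_t)^2\|z_t\|^2.$$

The vector $z_t$ lies in the span of the crowd vectors of the learning slots up to $t$. By Lemma 3, therefore, $z_t$, $e_t$ and $\xi_t$ are all determined before the demands of slot $t$ are drawn. Given that information, $\zeta_t$ has mean zero and variance at most $M/4$.

Take expectations, and use $2e(e-\xi)\ge e^2-\xi^2$ and $\|z_t\|^2\le\Lambda/2$. This yields

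$$\frac12\,\mathbb E\sum e_t^2\le\mathbb E\sum\xi_t^2+\Lambda\,\mathbb E\|\theta\|^2+\frac M{4\Lambda}\,\mathbb E\sum\|z_t\|^2.$$

By Lemmas 3 and 6,

$$\sum\xi_t^2\le C\ell^2\Lambda\|\theta\|^2+2Z^2M(MT)^{1-2a}.$$

Now use $\mathbb E\|\theta\|^2\le C\ell^2$, $\mathbb EZ^2\le C\ell$ and the first part of Lemma 6. ∎

*Proof of Theorem 1.* Insert Lemmas 2 and 7 into Lemma 1. With $\gamma=\ell^{-2}\sqrt{T/\Lambda}$, one SBS contributes at most $C\ell^2\sqrt{T\Lambda}+C\ell\Psi$. Since $\sqrt{T\Lambda_0}\le\Psi$, this is at most $C\ell^4\Psi$. ∎

## Appendix B: Proof of Theorem 2

We construct a random environment and bound its average regret from below. All weights equal $1$, and all demands are Bernoulli. Choose $b$ reference SBSs outside $\mathcal I$. Each has $\mu\equiv1/2$ and $M$ users with uniform contexts. SBSs that are neither references nor in $\mathcal I$ have no users.

The SBSs in $\mathcal I$ receive independent random instances, none of which depends on the ASP's decisions. Let $X_n^t=U_n^t-M/2$, and let $A_n^t$ now denote the rental indicator. In each slot the oracle earns at least $bM/2+\sum_{n\in\mathcal I}(X_n^t)_+$. The ASP earns at most $bM/2+\sum_{n\in\mathcal I}X_n^tA_n^t$. Thus

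$$R(T)\ge\sum_{n\in\mathcal I}\rho_n,\qquad \rho_n=\sum_t\mathbb E\big[(X_n^t)_+-X_n^tA_n^t\big],$$

and every summand is nonnegative. We give the ASP all past demands. Data from other SBSs then act only as independent randomness, so we can treat one SBS at a time and drop $n$.

*Demand functions.* Given an integer $k\ge K$, divide the context space into cubes of side $1/\lceil(2k)^{1/D}\rceil$. Select $2k$ of them and shrink each about its center by a factor of two. Label the resulting cubes $P_{i,\varepsilon}$, for $1\le i\le k$ and $\varepsilon=\pm1$. Each has volume at least $1/(2\cdot4^Dk)$, and any two are at distance at least $k^{-1/D}/8$.

Draw independent uniform signs $\lambda_i$ and set

$$\mu=\tfrac12+\delta\lambda_i\varepsilon\ \text{ on }P_{i,\varepsilon},\qquad \delta=\tfrac1{16}\min\{1,L\}\,k^{-a}.$$

This function is $(L,\alpha)$-Hölder on the union of the cubes. McShane's extension, clipped to $[0,1]$, extends it to the whole space. Since $k\ge K$,

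$$MT\delta^2\le k/256. \tag{10}$$

A user *at* $(i,\varepsilon)$ has a uniform context in $P_{i,\varepsilon}$. If each such cube has probability at most $p$, the context density is at most $2\cdot4^Dkp$.

*Posterior means.* In the first two instances the signs $\lambda_i$ stay independent under the posteriors we consider. Let $\bar\lambda_i$ be the posterior mean, which is a martingale starting at zero. Suppose that we observe a sign whose conditional mean is $c_1+c_2\lambda_i$, with $c_1,c_2$ known. By Bayes' rule, the increment of $\bar\lambda_i$ has conditional variance

$$\frac{c_2^2(1-\bar\lambda_i^2)^2}{1-(c_1+c_2\bar\lambda_i)^2}. \tag{11}$$

For a demand $d$ observed in pair $i$, the sign $2d-1$ has $c_1=0$ and $|c_2|=2\delta$. So (11) is at most $8\delta^2$.

**Lemma 8** (A Fixed Population). There is an instance with $\rho\ge c\sqrt{TK}$.

*Proof.* Take $k=\lceil K\rceil$. In every slot, place $M$ users independently at uniform $(i_m,\varepsilon_m)$. The density is at most $4^D$. By (10) and (11), $\mathbb E\bar\lambda_i^2\le8\delta^2MT/k\le1/32$ at all times.

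The variable $X=\delta\sum_m\varepsilon_m\lambda_{i_m}$ is $\delta$ times a sum of $M$ independent uniform signs. Comparing its second and fourth moments gives $\mathbb E|X|\ge\delta\sqrt{M/3}$. Its conditional mean given the ASP's information is $\bar X=\delta\sum_m\varepsilon_m\bar\lambda_{i_m}$, and $\mathbb E\bar X^2\le\delta^2M/32$. Both variables have mean zero, so

$$\mathbb E[X_+-XA]\ge\tfrac12\big(\mathbb E|X|-\mathbb E|\bar X|\big)\ge\delta\sqrt M/6.$$

Sum over the slots and use $T\sqrt MK^{-a}=\sqrt{TK}$. ∎

**Lemma 9** (A Population That Tracks the Residual). There is an instance with $\rho\ge c\sqrt{MT}(\kappa K)^{1/4}$.

*Proof.* Let

$$G=\lfloor\kappa/4^{D+1}\rfloor,\qquad r=\lceil2^{12}\sqrt{K/G}\rceil,\qquad \eta=r^{-1/2},\qquad k=Gr^2.$$

Then $K\le k\le2^{26}K$. Two cases are covered by Lemma 8, after decreasing $c$.

- If $M<2^{12}r$, then $M=O(\sqrt{K/\kappa})$, so the claimed bound is $O(\sqrt{TK})$.
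- By (1), $Gr\le2^{13}\sqrt{\kappa K}\le2^{13}T^{(1+a)/(1+2a)}$. So $Gr>T$ is possible only for $T$ below a constant, and then the claimed bound is also below a constant.

Assume now that $M\ge2^{12}r$ and $Gr\le T$.

*Construction.* Divide the pairs into $G$ groups of $r^2$. Give each group $r$ blocks of $T'=\lfloor T/(Gr)\rfloor$ consecutive slots. The blocks cover at least $T/2$ slots, and the remaining slots have no users.

At the start of a block, let $\mathcal H$ consist of all earlier contexts and demands, together with the variables $\sigma,\omega$ of earlier blocks. Let $\bar\lambda_i=\mathbb E[\lambda_i\mid\mathcal H]$. The environment draws a uniform sign $\sigma$. For the pairs in the current group, it then draws conditionally independent signs $\omega_i$ with

$$\mathbb E[\omega_i\mid\lambda,\sigma,\mathcal H]=\sigma\eta(\lambda_i-\bar\lambda_i)/2.$$

In each slot of the block, each of $M$ users independently picks a uniform pair $i$ in the group and is placed at $(i,\omega_i)$. The density is at most $2\cdot4^DG\le\kappa$. We reveal $\omega$ to the ASP at the start of the block and $\sigma$ at its end. Given the signs $\sigma$, the likelihood factorizes over pairs. Hence the $\lambda_i$ are independent given $\mathcal H$.

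*The residual stays large.* To compute the posterior after a block, we may condition on $\sigma$ first. For $\omega_i$, formula (11) then applies with $c_1+c_2\bar\lambda_i=0$ and $c_2^2=1/(4r)$. Each pair is active in $r$ blocks and receives at most $MT/k$ users in expectation. At the start of every block, therefore,

$$\mathbb E\bar\lambda_i^2\le\tfrac14+\tfrac1{32}\le\tfrac12. \tag{12}$$

*The sign $\sigma$ stays hidden during the block.* Given $(\mathcal H,\sigma)$, the vector $\omega$ is uniform. So $\sigma$ is uniform given $(\mathcal H,\omega)$. Given $(\mathcal H,\omega,\sigma)$, the $\lambda_i$ are independent with means

$$\bar\lambda_i+\sigma\eta\omega_i(1-\bar\lambda_i^2)/2.$$

The probabilities of $\lambda_i=1$ under the two values of $\sigma$ thus differ by at most $\eta/2$.

The contexts in the block carry no further information about $\sigma$ or $\lambda$. Condition on them, and suppose that pair $i$ receives $s_i$ users. Let $Q_+$ and $Q_-$ be the laws of their demands when $\lambda_i=1$ and $\lambda_i=-1$. Both $\chi^2$-divergences between $Q_+$ and $Q_-$ are at most $(1+32\delta^2)^{s_i}-1$.

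Under the two values of $\sigma$, these demands follow two mixtures of $Q_\pm$ whose weights differ by at most $\eta/2$. By convexity of $x\mapsto1/x$, the $\chi^2$-divergence between the mixtures is at most

$$\frac{\eta^2}4\big((1+32\delta^2)^{s_i}-1\big).$$

Here $s_i$ is binomial with parameters $MT'$ and $r^{-2}$, and (10) gives $MT'\delta^2\le r/256$. The Kullback–Leibler divergence between the two laws of the whole block's data is therefore at most

$$r^2\,\frac{\eta^2}4\big(e^{1/(8r)}-1\big)\le\frac1{16}.$$

By Pinsker's inequality, every rental decision in the block satisfies

$$\Pr\big(A\ne\mathbf 1\{\sigma=1\}\ \big|\ \mathcal H,\omega\big)\ge1/4. \tag{13}$$

*The sign $\sigma$ determines the better decision.* In a slot of the block, $X=\delta\sum_m\lambda_{i_m}\omega_{i_m}$. Given $(\mathcal H,\sigma)$, the products $\lambda_i\omega_i$ are independent with means $\sigma\eta(1-\bar\lambda_i^2)/2$. Hence $X=\sigma g+X'$, where

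$$g=\frac{M\delta\eta}{2r^2}\sum_{i\text{ in the group}}(1-\bar\lambda_i^2),\qquad \mathbb EX'^2\le\delta^2\Big(M+\frac{M^2}{r^2}\Big).$$

The variable $g$ is nonnegative and $\mathcal H$-measurable, and (12) gives $\mathbb Eg\ge M\delta\eta/4$. Using $X_+\ge X\mathbf 1\{\sigma=1\}$ and (13),

$$\mathbb E[X_+-XA]\ge\frac{\mathbb Eg}4-\mathbb E|X'|\ge\frac{M\delta\eta}{16}-\delta\sqrt M-\frac{M\delta}r\ge\frac{M\delta\eta}{32}.$$

The last step uses $M\ge2^{12}r$ and $r\ge2^{12}$. Summing over the blocks gives

$$\rho\ge cMTK^{-a}(\kappa/K)^{1/4}=c\sqrt{MT}(\kappa K)^{1/4}.\qquad∎$$

**Lemma 10** (A Population in Unvisited Contexts). There is an instance with $\rho\ge c(MT)^{1-a}$.

*Proof.* Take $k=2MT$. In each slot, draw a fresh uniform sign $\sigma$. Each of $M$ users independently picks a uniform pair $i$ among those unvisited in earlier slots, and is placed at $(i,\sigma\lambda_i)$. At least $k/2$ pairs are available, so the density is at most $4^{D+1}\le\kappa$.

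Given the history, the signs $\lambda_i$ of the unvisited pairs are independent and uniform. The observed crowd, and hence the rental decision, is therefore independent of $\sigma$. Since $X=\sigma M\delta$, each slot contributes $M\delta/2$. ∎

*Proof of Theorem 2.* At each SBS in $\mathcal I$, use whichever of Lemmas 8–10 gives the largest bound. Then $\rho_n\ge c\Psi_n/3$. Some realization of the demand functions attains at least the average regret. ∎

## Appendix C: Proof of Theorem 3

Suppose that SBS $n$ is rented. The users it serves are determined by the channel gains and by which of its neighbors are rented. The crowd of each virtual SBS is therefore an $\mathcal F_t$-measurable subset of $\mathcal M_n^t$, and it satisfies Assumptions 1 and 2. All its demands are observed when the virtual SBS is active. Lemmas 2–7 hold for any rule that decides activity before the demands are drawn, so they apply to every virtual SBS.

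The utility of a placement is the sum of the utilities of its active virtual SBSs. The virtual SBS $(n,z)$ is active under the feasible placement $z\cup\{n\}$, so (4) has a maximizer with positive entries. The proof of Lemma 1 uses only that $\mathcal P$ is the convex hull of the feasible zero-one vectors, so it also applies. SBS $n$ has at most $2^{\Delta_n}$ virtual SBSs, which gives the upper bound.

For the lower bound, place every user in an area covered by only one SBS. The problem then reduces to that of Theorem 2. ∎
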